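# A Universal Runtime Consultant

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study runtime consultants whose recommendations keep being ignored. A consultant *tolerates* a rate $\rho$ if it ensures the property, almost surely, whenever the long-run fraction of ignored recommendations is below $\rho$. We show that, for fixed inputs and actions, a single deterministic consultant tolerates the optimal rate for every $\omega$-regular property in every finite-state system, including probabilistic and partially observed systems. It is given neither the system, nor the property, nor the rate, yet it matches every deterministic consultant that knows all three. In step $t$ it performs a constant number of operations on $O(\log t)$-bit words. We also show that the optimal rate can be approximated when the probabilities are rational, and computed exactly in polynomial time for deterministic parity automata. For limit average, no consultant need be optimal for all rates at once. On strongly connected weighted graphs where all recommendations are executable, we give a consultant that knows only an upper bound on the optimal value and falls short of it by at most twice the optimal amount, at every rate. The factor two is tight.

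## 1 Introduction

A *runtime monitor* observes an execution and reports a violation once it has become certain. Fisman and Sudit [12] proposed to act earlier. Their *runtime consultant* (RC) recommends at each step a set of actions to a controller, who may be a person and who is free to do something else. They construct RCs for $\omega$-regular properties and for common value functions. They stress three features: an RC does not count on being obeyed, it treats the system as a black box, and it should answer in constant time.

The first feature is what separates a consultant from an enforcer. Yet the positive guarantees in [12] apply only to runs that follow every recommendation from some point on. They say nothing about a controller who keeps ignoring one recommendation in a hundred. In this work we determine what can be promised to such a controller.

We say that an RC *tolerates* $\rho$ if the property holds almost surely whenever the long-run fraction of ignored recommendations is below $\rho$. Which recommendations are ignored, and what is done instead, is decided by an adversary. The *tolerance* of a property in a system is the supremum of the rates tolerated by some RC. As in [12], RCs are deterministic.

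Tolerance is a notion for liveness. If the controller can execute a fatal action then the tolerance is zero, so such actions must be blocked. Once they are, every winnable Büchi game has positive tolerance.

Our main result is that optimal advice does not depend on what it is meant to achieve. For fixed inputs and actions, **one RC attains the tolerance of every $\omega$-regular property in every finite-state system** (Theorem 5.1). The system may be nondeterministic and probabilistic, and the property may refer to states that the RC never sees. The RC receives no model, no specification and no reward signal. In step $t$ it stores $O(\log t)$ bits and performs a constant number of word operations.

The reason is that a violating run must confine itself to some part of the system, and confinement costs deviations. We show that the tolerance is exactly the lowest such cost, and that it can be imposed without knowing the current state. An RC can then find good advice by searching for advice that is ignored as often as possible.

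Two consequences follow. The tolerance of a conjunction is the minimum of the tolerances of its conjuncts. Also, for rational probabilities, the tolerance can be computed to any precision despite partial observation. For deterministic parity automata we compute it exactly in polynomial time. For these automata we also give a second universal RC, with an explicit rate of convergence.

We then turn to quantitative value functions. The universal RC is optimal for Sup, Inf, LimSup and LimInf. For LimAvg, not knowing the rate has a price. On strongly connected graphs where all recommendations are executable, the worst-case price is exactly a factor of two in the loss (Theorem 6.2). Without strong connectivity it is unbounded.

#### Related Work

Resilience to overridden moves was studied for safety games by Dallal, Neider and Tabuada [7], and for parity games by Neider, Weinert and Zimmermann [18]. These works count disturbances. Closest to us, Grover et al. [13] consider their frequency, in fully observed stochastic games with safety and reachability objectives. The idea of pricing an end component by the mean cost of staying in it appears there. All three works compute a strategy from a known model and objective. They allow a prescribed set of disturbances, and in this respect are more general. We rely on the feature of [12] that the controller may take any available move.

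On a parity automaton, the adversary's task is a mean-payoff parity game. The best general bounds we know for these games are quasi-polynomial [8, 19]. For partially observed Markov decision processes, almost-sure parity is undecidable [2] and the long-run average value cannot be approximated [15]. Approximation becomes possible under a Doeblin condition [6]. We assume no such condition.

Shields for safety [5] and liveness [1] are built from the specification, as are the plant-independent controllers of [11]. A qualitative forerunner of our result is the theorem of Varacca and Völzer [21] that probabilistic and topological fairness agree for $\omega$-regular properties of finite systems. Random advice, however, can tolerate exponentially less than optimal advice (Example 3.3).

Several of our tools come from learning. Testing optimistic hypotheses in turn is close to the methods of Megiddo [17] for unknown repeated games and of Ryabko and Hutter [20] for value-stable environments. Context trees are used for control in [10]. In those works the objective reaches the learner as a reward. The labels of our second RC adapt Littlestone's optimal prediction rule [14]. The RC for LimAvg uses Blackwell's approachability argument [4], and the obstruction it meets resembles that of [16].

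Some proofs are only sketched in the main text. They are given in full in the appendix.

## 2 Preliminaries

We write $[i..j]$ for $\{i,\dots,j\}$ and $w[..t]$ for the prefix of $w$ of length $t$. Throughout we fix an *interface*. It consists of a finite set $I$ of *inputs*, a finite set $\Sigma$ of at least two *actions*, and for each $x\in I$ a nonempty set $A_x\subseteq\Sigma$ of actions that may be recommended. Let $\Gamma=I\times\Sigma$ and $g=|\Gamma|$. The setting of [12] has a single input, with $A_x=\Sigma$.

A *system* has finitely many states, at least one of them initial. Each state has an input, a *rank* in $\mathbb N$, and its own nonempty finite set of *moves*. Each move has an action and a probability distribution over states, whose support is its set of *successors*. Different states may have the same input, and different moves the same action.

A *scheduler* chooses the initial state and, after each finite history, the next move. It represents the controller and the environment together, and it sees everything. It induces a probability measure on *runs*. The *trace* of a run is the word over $\Gamma$ that records the input and the action of each round.

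A run is *accepting* if the least rank it visits infinitely often is even, and *rejecting* otherwise. Any $\omega$-regular set of runs can be expressed this way by taking the product with a deterministic parity automaton (DPA). The product changes neither the schedulers nor the traces.

A complete DPA over $\Gamma$, with transition function $\delta$ and initial state $q_0$, is itself viewed as a system. The states are the pairs $(q,x)$, with input $x$ and the rank of $q$, and all pairs $(q_0,x)$ are initial. For each $b\in\Sigma$ and $x'\in I$, a move with action $b$ leads from $(q,x)$ to $(\delta(q,(x,b)),x')$. Here schedulers correspond to words of $\Gamma^\omega$. Impossible behaviors can be sent to an accepting sink. An *SCC* of a DPA is a set of states, not necessarily maximal, that induces a strongly connected graph with at least one edge.

An *end component* of a system is a nonempty set $K$ of moves such that all their successors own a move of $K$ and the resulting graph is strongly connected. We write $Q_K$ for its states. An end component or an SCC is *rejecting* if its least rank is odd, and *accepting* otherwise.

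We use three standard facts. In the last two, the $Y_i$ are adapted to a filtration and expectations are conditional on the past; see [22].

- **(F1)** Under every scheduler, the moves taken infinitely often almost surely form an end component [3, Thm. 10.120].
- **(F2)** If each $Y_i\in[0,m]$ has conditional expectation at least $v$, then $\Pr[\sum_{i\le N}Y_i<N(v-\varepsilon)]\le e^{-N\varepsilon^2/(2m^2)}$.
- **(F3)** If the $Y_i$ have uniformly bounded second moments and conditional expectations at most $v$, then almost surely $\limsup_N\frac1N\sum_{i\le N}Y_i\le v$.

*Constant time* means a bounded number of arithmetic, bitwise and memory operations on $O(\log t)$-bit words in round $t$. The bound may depend on the interface.

Our RCs divide time into finite *phases* $1,2,\dots$. When $t$ is understood, $t_m$ is the number of the first $t$ rounds that lie in phase $m$, and $t_0=0$. Clearly

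$$\varepsilon_m\to0\quad\text{implies}\quad\sum_m\varepsilon_m(t_m+t_{m-1})=o(t).\tag{1}$$

## 3 Definition of tolerance

We want to compare all ways of giving advice, so we do not tie an RC to a value function. An *RC* is any function $C$ that maps a trace $u\in\Gamma^*$ and a current input $x$ to a nonempty set $C(u,x)\subseteq A_x$. It need not be computable.

A round is a *deviation* if the action taken was not recommended. Let $\mathrm{dev}_C(u)$ be the number of deviations along $u$. The *upper rate* and *lower rate* of a run with trace $w$ are the limit superior and limit inferior of $\mathrm{dev}_C(w[..t])/t$.

**Definition 3.1 (Tolerance).** An RC *tolerates* $\rho$ in a system $\mathcal S$ if, under every scheduler, the rejecting runs of upper rate less than $\rho$ have probability zero. It *firmly tolerates* $\rho$ if the same holds with the lower rate. The *tolerance* $\tau(\mathcal S)\in[0,1]\cup\{\infty\}$ is the supremum of the $\rho\ge0$ tolerated by some RC.

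Firm tolerance is the stronger guarantee. It only asks the controller's record to be good at infinitely many moments.

**Example 3.2.** Take the property $\infty a\wedge(\infty aa\to\infty aaa)$ over $\{a,b\}$ from [12], where $\infty y$ means that $y$ occurs infinitely often. The $\circlearrowright$-RC for its robustness value recommends $b$ when the history ends in exactly one $a$, and recommends $a$ otherwise. The rejected word $\prod_{k\ge1}(ab)^k aab$ deviates only twice per factor, so this RC tolerates no positive rate.

Always recommending $a$, as the $\leadsto$-RC does, tolerates $1/3$, because a rejected word eventually avoids $aaa$. This is optimal. Against any RC, a controller can obey except when that would complete $aaa$, and occasionally insert $baab$.

**Example 3.3.** In the same way, $\infty a^n$ has tolerance $1/n$. Suppose instead that advice is given by tossing a fair coin. To avoid $a^n$, the controller needs to deviate only in rounds that complete $n$ consecutive recommendations of $a$. These rounds have frequency $2^{-n}$.

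**Remark 3.4 (The role of shields).** A violation that needs only rare deviations makes the tolerance zero. This happens for "never $b$" and for "finitely many $b$" if $b$ is always executable. In contrast, take a fully observed Büchi game with $n$ states that starts in its winning region, and let a shield remove the moves that leave this region. Attractor advice reaches the target within $n$ obeyed rounds after any history, so the tolerance is at least $1/n$. Corollary 5.6 treats arbitrary parity automata.

## 4 Properties of tolerance

By (F1), almost every rejecting run ends up in a rejecting end component. We now measure how many deviations it takes to stay in one.

### 4.1 The price of an end component

An *$m$-table* is an RC for the first $m$ rounds only. There are finitely many $m$-tables. To use one in a *block* of $m$ consecutive rounds is to apply it to the trace since the beginning of the block.

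**Definition 4.1 (Price).** Let $K$ be an end component and $\emptyset\ne P\subseteq Q_K$. Put

$$v_m(P)=\max_D\ \min_{p\in P}\ \min_\pi\ \mathbb E^\pi_p[\text{deviations from }D\text{ in }m\text{ rounds}].$$

Here $D$ ranges over $m$-tables, and $\pi$ over schedulers that start in $p$ and use only moves of $K$. The *price* of $K$ is $\gamma(K)=\lim_m v_m(Q_K)/m$.

Using one table after another shows that $v_m(Q_K)$ is superadditive, so the limit exists.

The price is what an RC can impose when it knows nothing about the current state. An RC that remembers the whole history may know more. We capture its knowledge as follows.

Let $n=|Q_K|$, and fix a state $q^*$ of least rank in $K$. The *view* of a finite path is its trace followed by the input of its last state. For a view $z$, let $P(z)$ be the set of last states of the paths in $K$ that start in $q^*$ and have view $z$. The nonempty sets $P(z)$ are the *knowledge sets*. By strong connectivity they cover $Q_K$.

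When $z$ is extended by an action $b$ and an input $x$, the new set consists of the states with input $x$ that are successors of a $b$-move of $K$ from $P(z)$. This *update* depends on $z$ only through $P(z)$. Hence every knowledge set arises from a view of fewer than $2^n$ rounds. Put

$$u_m(K)=\min\{v_m(P)\mid P\text{ is a knowledge set}\}.$$

**Lemma 4.2 (Knowledge does not raise the price).** For every $m\geq1$ we have $u_m(K)\le\gamma(K)\,m$.

*Proof.* Write $u=u_m(K)$, assume $u>0$, and let $0<\varepsilon<u$. Let $Q_K=\{p_1,\dots,p_n\}$ and choose knowledge sets $P_i\ni p_i$.

Define an RC $C_i$ that starts with the set $P_i$ and updates it in every round. In each block of $m$ rounds it uses a table attaining $v_m(P)$, where $P$ is its set at the start of the block. If $P$ is empty it uses any table.

Suppose the run starts in $p_i$ and stays in $K$. Then the set of $C_i$ is always a knowledge set containing the current state, whichever advice was actually given. So every block advised by $C_i$ has at least $u$ deviations in conditional expectation.

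Now consider $N$ sessions of $N$ blocks each. A session *fails* if it has fewer than $N(u-\varepsilon)$ deviations. Maintain the sets of all the $C_i$. Use $C_1$ until a session fails, then $C_2$, and so on, staying with $C_n$ at the end. This defines an $N^2m$-table.

Let the run start in $p_i$. By (F2), with probability at least $1-Ne^{-N\varepsilon^2/(2m^2)}$ no session advised by $C_i$ fails. In that case fewer than $n$ sessions fail altogether. Thus for large $N$,

$$v_{N^2m}(Q_K)\ge\big(1-Ne^{-N\varepsilon^2/(2m^2)}\big)(N-n)\,N\,(u-\varepsilon).$$

Divide by $N^2m$, let $N\to\infty$, and then let $\varepsilon\to0$. ∎

### 4.2 No RC can charge more than the price

The scheduler would like to start each block in the state that is worst for the RC. Walking to that state may reveal it, and so change the advice. The scheduler avoids this by fixing the view of its walk first and the destination second.

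**Lemma 4.3.** Let $K$ be a reachable rejecting end component with $n$ states, and let $\eta$ be the least positive probability in its moves. Put $\ell=n+2^n$ and $H_K=\ell\eta^{-\ell}$. Then for every $m\geq1$,

$$\tau(\mathcal S)\le\frac{u_m(K)+H_K}{m}.$$

*Proof.* Fix an RC $C$. Let $P=P(z)$ attain $u_m(K)$, where $z$ has fewer than $2^n$ rounds. The scheduler first reaches $K$, which it can do with positive probability. It then plays infinitely many *stages*, using only moves of $K$.

A stage consists of *attempts*. In an attempt the scheduler plans a walk: a shortest path to $q^*$, followed by a path with view $z$ to some $p\in P$. The trace $w$ of the whole history at the end of this walk does not depend on $p$. Hence neither does the $m$-table $D(u,x)=C(wu,x)$.

By the definition of $v_m(P)$, there are $p\in P$ and a scheduler $\pi$ from $p$ with at most $u_m(K)$ expected deviations from $D$. The scheduler tries the walk to this $p$. If chance departs from the planned path, a new attempt begins. Otherwise it follows $\pi$ for $m$ rounds, and the stage ends.

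A walk takes at most $\ell$ rounds and succeeds with probability at least $\eta^\ell$. So the number of attempts in a stage is dominated by a geometric variable of mean $\eta^{-\ell}$. The number $Y_i$ of deviations in stage $i$ therefore has conditional expectation at most $u_m(K)+H_K$, and uniformly bounded second moment.

At any time in stage $j+1$, the fraction of deviations is at most $(O(1)+Y_1+\dots+Y_{j+1})/(jm)$. By (F3), once $K$ is reached the upper rate is almost surely at most $(u_m(K)+H_K)/m$. Every stage visits $q^*$, so the run is rejecting. Hence $C$ tolerates no larger rate. ∎

## 5 Runtime consultants for $\omega$-regular properties

### 5.1 A universal RC

An $m$-table has at most $|I|g^m$ entries, each a subset of $\Sigma$, so it can be written with $g^{m+1}$ bits. We let every integer $0\le d<2^{g^{m+1}}$ describe a table $D_d$. An entry for input $x$ is intersected with $A_x$, and is replaced by $A_x$ if the result is empty.

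A *claim* is a pair $(j,d)$ with $j\in[0..m]$. It stands for "$D_d$ is ignored at least $j$ times per block on average". There are $c_m=(m+1)2^{g^{m+1}}$ claims. We order them by decreasing $j$, and then by increasing $d$.

**The RC $\mathbf U$.** Phase $m$ consists of $S_m=2^{g^{m+3}}$ sessions. Each session consists of $B_m=g^{2m}$ blocks of $m$ rounds. The phase begins with the first claim, and each session proceeds as follows.

1. If the current claim is $(j,d)$, use $D_d$ in every block.
2. If the session has fewer than $jB_m$ deviations, it *fails*, and the next claim becomes current.

A claim with $j=0$ never fails, so the list is never exhausted. Note that $\mathbf U$ depends only on the interface.

**Theorem 5.1 (Universal RC).** Let $\mathcal S$ be a finite-state system over the fixed interface.

1. $\tau(\mathcal S)$ is the least price of a reachable rejecting end component, and is $\infty$ if there is none.
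2. $\mathbf U$ firmly tolerates $\tau(\mathcal S)$.
3. $\mathbf U$ runs in constant time and stores $O(\log t)$ bits in round $t$.

*Proof.* Let $\gamma^*$ be the quantity in item 1. Lemmas 4.2 and 4.3 give $\tau(\mathcal S)\le\gamma(K)+H_K/m$ for every reachable rejecting $K$ and every $m$. Thus $\tau(\mathcal S)\le\gamma^*$. Items 1 and 2 follow if $\mathbf U$ firmly tolerates $\gamma^*$.

There are finitely many end components. By (F1), it therefore suffices to prove the following for a fixed scheduler and a fixed end component $K$:

> Almost surely, if the run eventually uses only moves of $K$, then its lower rate is at least $\gamma(K)$.

Let $d_m$ describe a table attaining $v_m(Q_K)$, and let $j_m=\max\{0,\lfloor v_m(Q_K)\rfloor-1\}$. Then $j_m/m\to\gamma(K)$. Call a session of phase $m$ *misleading* if it is run under the claim $(j_m,d_m)$, uses only moves of $K$, and fails.

Consider a block run under this claim. Let $Y$ be its number of deviations if it uses only moves of $K$, and let $Y=m$ otherwise. We claim that $Y$ has conditional expectation at least $v_m(Q_K)$. This is clear if the block starts outside $Q_K$. Otherwise, modify the scheduler to play arbitrary moves of $K$ from the moment it would first choose another move. Then $Y$ is at least the number of deviations under the modified scheduler, to which Definition 4.1 applies.

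By (F2) with $\varepsilon=1$, phase $m$ contains a misleading session with probability at most

$$S_m\,e^{-B_m/(2m^2)}=2^{g^{m+3}}e^{-g^{2m}/(2m^2)}.$$

These bounds are summable. By the Borel–Cantelli lemma, almost surely only finitely many sessions are misleading.

Take a run with this property that eventually stays in $K$. In every late phase, $\mathbf U$ never moves past the claim $(j_m,d_m)$. So every completed session that does not fail has at least $j_mB_m$ deviations. At any time, at most $c_m$ of the sessions begun in the phase have failed or are unfinished. The first $t_m$ rounds of the phase therefore contain at least

$$\frac{j_m}{m}\,t_m-c_m\,m\,B_m$$

deviations. Since $S_{m-1}\ge(2^{g^{m+1}})^2$, we have $c_mmB_m=o(S_{m-1})$. Also $t_{m-1}\ge S_{m-1}$ once phase $m$ has begun. Summing over the phases and using (1) gives at least $\gamma(K)t-o(t)$ deviations in the first $t$ rounds, as required.

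For item 3, $\mathbf U$ stores the claim, the phase parameters, a constant number of counters, and the index of the trace of the current block. A recommendation is read from $d$ by a shift and a mask. Each stored number is updated by a constant number of operations. All of them have $O(g^{m+3})$ bits, and in phase $m\ge2$ we have $\log_2t\ge g^{m+2}$. ∎

**Remark 5.2 (Limits of universality).** Regularity cannot be dropped. The properties "$a$ has lower frequency above $1/2$" and "$b$ has lower frequency above $1/2$" each have an RC tolerating $1/2$. They are disjoint, so no RC tolerates a positive rate for both.

Unbounded memory is also necessary. With a single input, any finite-state RC is obeyed by some lasso word. This word misses some finite word $y$, although recommending $y^\omega$ tolerates $1/|y|$ for the property $\infty y$.

Finally, exponential delay is unavoidable. Obeying an RC for fewer than $|\Sigma|^n$ rounds leaves some $y\in\Sigma^n$ without a single occurrence.

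### 5.2 Consequences

Two winnable objectives of a game need not be winnable together. Tolerance behaves better. Write $\tau(L)$ for the tolerance of a property $L$ in a given system.

**Corollary 5.3 (Conjunction).** For $\omega$-regular properties $L_1,\dots,L_k$ of the same finite-state system, $\tau(L_1\cap\dots\cap L_k)=\min_i\tau(L_i)$.

*Proof.* An RC that tolerates $\rho$ for the intersection tolerates it for each $L_i$. Conversely, $\mathbf U$ tolerates the minimum for every $L_i$, and hence for the intersection. ∎

**Corollary 5.4 (Approximation).** Given a finite-state system with rational probabilities and a rational $\varepsilon>0$, one can decide whether its tolerance is $\infty$, and otherwise compute it within $\varepsilon$.

*Proof.* List the reachable rejecting end components. If there are none, the tolerance is $\infty$. Otherwise Theorem 5.1 and Lemmas 4.2 and 4.3 give

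$$\min_K\frac{u_m(K)}m\ \le\ \tau(\mathcal S)\ \le\ \min_K\frac{u_m(K)+H_K}m .$$

Take $m\ge\max_KH_K/\varepsilon$. Each $u_m(K)$ is obtained by taking maxima and minima of finitely many computable rationals. ∎

### 5.3 RCs for parity automata

When the system is a DPA, the tolerance can be found efficiently.

**Proposition 5.5 (RC for a known DPA).** The tolerance of an $n$-state DPA over $\Gamma$ is $\infty$ or a fraction with denominator at most $n$. It can be computed in polynomial time. So can an RC that firmly tolerates it and depends only on the current state and input.

*Proof sketch.* The maximal rejecting SCCs are disjoint. The price of each is the value of a mean-payoff game with weights $0$ and $1$. See Appendix A.2. ∎

By Corollary 5.3, the tolerance of an intersection of any number of DPAs is also computable in polynomial time, without building their product.

Next we show what $\mathbf U$ offers for an arbitrary property in the setting of [12], even one of tolerance zero. Let $\mathcal A$ be an $n$-state DPA over $\Sigma$. Two intersecting accepting SCCs have an accepting union, so the maximal accepting SCCs are disjoint. Say that a word *settles* if its run eventually stays in one of them. Every accepted word settles.

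In state $q$, give $\mathbf U$ as input the set $x$ of actions that stay in the maximal accepting SCC of $q$, or $\Sigma$ if $q$ lies in none. Let $A_x=x$, so that $\mathbf U$ never recommends leaving such an SCC.

**Corollary 5.6.** With these inputs, every word that settles and has lower rate less than $1/n$ with respect to $\mathbf U$ is accepted by $\mathcal A$.

*Proof.* The property "if the word settles, it is accepted" is $\omega$-regular. Consider the RC that, within each maximal accepting SCC, follows a shortest nonempty path to a state of least rank. A rejected word that settles eventually avoids these states. From then on it deviates at least once in every $n$ rounds. So the property has tolerance at least $1/n$, and Theorem 5.1 applies. ∎

Thus the only requirement that must eventually be met without exception is one that every accepted word meets anyway.

The phases of $\mathbf U$ are extremely long. For DPAs we can replace the search through tables by a direct rule.

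**The RC $\mathbf T$.** Phase $m$ consists of $mg^m$ blocks of $m$ rounds. The RC keeps a trie of the blocks seen so far in this phase. Each node $u$ has a label $r(u)$. Leaves have label $0$, and absent nodes have label $\infty$. For an inner node $u$ and an input $x$, let

$$s_x=\min_{b\in\Sigma}r\big(u(x,b)\big),\qquad X_x=\{a\in A_x\mid r\big(u(x,a)\big)>s_x\}.$$

The label $r(u)$ is the minimum over $x$ of $s_x+1$ if $X_x\ne\emptyset$, and of $s_x$ otherwise.

When the current block has trace $u$ and the input is $x$, $\mathbf T$ recommends $X_x$. If $X_x$ is empty or $u$ is absent, it recommends $A_x$. A completed block is *old* if it is in the trie, and *new* otherwise. A new block is followed by a *pause* of $m$ rounds, in which $\mathbf T$ recommends $A_x$, inserts the block and recomputes the labels on its path.

The rule involves no ordering of the actions, so it breaks no ties arbitrarily.

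**Proposition 5.7 (RC for an unknown DPA).** $\mathbf T$ runs in constant time. Suppose the run of an $n$-state DPA with tolerance $\tau$ on a word $w$ stays in a rejecting SCC from round $t'\ge1$ to round $t\ge2$. Then

$$\mathrm{dev}_{\mathbf T}(w[..t])\ \ge\ \tau t-O\big(t'+n^2t/\log t\big),$$

where the constant depends only on the interface. In particular, $\mathbf T$ firmly tolerates the tolerance of every DPA.

*Proof sketch.* The label of the root is the number of deviations that can be forced on a block of the trie. While the run stays in the SCC, this is at least $\tau m-3n^2$. At most $g^m$ blocks of a phase are new. See Appendix A.3. ∎

## 6 Runtime consultants for widely used operators

We now put weights on the moves, and prefer higher values.

*Sup, Inf, LimSup and LimInf.* For these operators the set of runs of value at least $v$ is $\omega$-regular. Theorem 5.1 therefore gives the following.

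**Proposition 6.1.** Take one of these four operators on a finite-state system, a value $v$ and a rate $\rho$. If some RC tolerates $\rho$ for the property "the value is at least $v$", then $\mathbf U$ firmly tolerates $\rho$ for it.

For Inf and LimInf this says little, since rare deviations suffice to visit a low weight.

*LimAvg.* Fix a finite set $\Theta\subset\mathbb Z$ of weights. A *weighted graph* is a finite graph with an initial vertex, whose edges carry a letter of $\Gamma$ and a weight in $\Theta$. Every vertex has at least one outgoing edge, and at most one for each letter. RCs now also see the past weights.

The graph is *obeyable* if every vertex that has an outgoing edge with input $x$ has one with letter $(x,a)$ for each $a\in A_x$. For an infinite path $w$ from the initial vertex, $\mathsf{LimAvg}(w)$ is the limit inferior of its average weights. Put

$$V(\rho)=\sup_C\ \inf\{\mathsf{LimAvg}(w)\mid w\text{ has upper rate at most }\rho\text{ with respect to }C\}.$$

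This is the best guarantee of an RC designed for the graph and for the rate $\rho$. We measure the loss from a target $R\ge V(0)$. The most demanding target is $R=V(0)$. The target $R=\max\Theta$ requires no knowledge of the graph.

**Theorem 6.2 (RC for LimAvg).**

1. For every real $R$ there is an RC $\mathbf T_R$, depending only on $R$, $\Theta$ and the interface, with the following property. On every strongly connected obeyable graph with $V(0)\le R$, every path $w$ of upper rate $\rho$ satisfies
$$R-\mathsf{LimAvg}(w)\ \le\ 2\,\big(R-V(\rho)\big).$$
For fixed $\Theta$ and rational $R$, the running time of $\mathbf T_R$ is constant.
2. For every $c<2$ there is a strongly connected obeyable graph on which no RC achieves this bound with $R=V(0)$ and factor $c$.
3. If strong connectivity is dropped, item 2 holds for every constant $c$.

*Proof sketch.* Suppose the controller pays a fine $\lambda$ for each deviation. Optimal advice for this fine bounds the loss by a line $a(\lambda)+\lambda\rho$, and $R-V$ is the lower envelope of these lines. For any weighted average of the lines, some single line has at most twice its intercept and at most twice its slope. Blackwell's argument then keeps the loss below twice every line at once. The lower bounds use a graph with a safe and a risky way to play, and a controller who sabotages only the risky one. See Appendix A.4. ∎

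## 7 Conclusions

We have determined how often a deterministic RC may be ignored without losing an $\omega$-regular property of a finite-state system. The threshold is the least price of a reachable rejecting end component. One constant-time RC attains it for all such systems and properties over a given interface. Knowing the model or the specification can shorten the wait, but it cannot raise the threshold. For LimAvg on strongly connected obeyable graphs, not knowing the rate costs a factor of two in the worst case.

Two questions remain open. We can approximate the tolerance of a partially observed probabilistic system, but we do not know whether it can be compared exactly with a given rational. We also do not know whether a universal RC for these systems can converge as fast as $\mathbf T$.

## A Omitted proofs

### A.1 A lemma on blocks

Let $\Delta=\Gamma\times\Theta$, and write $\theta(u)$ for the total weight of $u\in\Delta^*$. For a *fine* $\lambda\ge0$ and an RC $C$, the *payoff* of $u$ is $\theta(u)+\lambda\,\mathrm{dev}_C(u)$. For $\mathcal T\subseteq\Delta^m$ put

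$$\mathrm{val}_\lambda(\mathcal T)=\max_C\min_{u\in\mathcal T}\big(\theta(u)+\lambda\,\mathrm{dev}_C(u)\big),$$

with $\mathrm{val}_\lambda(\emptyset)=\infty$. This value is nondecreasing in $\lambda$ and nonincreasing in $\mathcal T$.

Shrinking a recommendation never lowers the payoff, so single actions suffice. Hence the value and an optimal table are obtained by backward induction on the trie of $\mathcal T$. Leaves get label $0$, absent nodes get $\infty$, and inner nodes get

$$r(u)=\min_{x\in I}\ \max_{a\in A_x}\ \min_{b\in\Sigma,\ e\in\Theta}\Big(e+\lambda[a\ne b]+r\big(u(x,b,e)\big)\Big).\tag{2}$$

For a weighted graph $G$, let $G_m(q)\subseteq\Delta^m$ be the set of labels of paths of length $m$ from $q$, and let $G_m=\bigcup_qG_m(q)$. Let $W=\max\Theta-\min\Theta$.

**Lemma A.1.** Let $G$ be strongly connected with $n$ vertices, let $\lambda\geq0$, and put $\beta=W+\lambda$. There is a number $f=f_G(\lambda)$ such that for all $m$ and $q$,

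$$|\mathrm{val}_\lambda(G_m(q))-fm|\le n\beta\qquad\text{and}\qquad|\mathrm{val}_\lambda(G_m)-fm|\le3n^2\beta.$$

*Proof.* Subtracting a constant from the weights, we may assume that each round has payoff in $[0,\beta]$. Let $lo_m$ and $hi_m$ be the minimum and the maximum of $\mathrm{val}_\lambda(G_m(q))$ over $q$.

The start vertex and the labels determine the current vertex. So optimal tables can be concatenated, and $lo_m$ is superadditive. Against a given RC, worst paths can be concatenated, so $hi_m$ is subadditive.

Also $hi_m\le lo_m+n\beta$. Indeed, from any vertex one can walk in fewer than $n$ rounds to a vertex attaining $lo_m$, continue with a worst path of length $m$, and truncate the result to length $m$. By Fekete's lemma, $lo_m/m$ and $hi_m/m$ have a common limit $f\in[0,\beta]$, and $lo_m\le fm\le hi_m$. This proves the first inequality.

Take a table that is optimal for $G_m(q)$, and a path of length $s\le m$ from $q$. The path can be completed to length $m$ with further payoff at most $hi_{m-s}$. So its own payoff is at least $lo_m-hi_{m-s}\ge fs-2n\beta$.

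Now let the start vertex be unknown. Call a vertex a *candidate* if the labels seen so far can be read from it. Pick a candidate, and use the optimal table for the vertex it has reached, until some round eliminates it. Then pick another. This cuts the $m$ rounds into at most $n$ stretches and at most $n-1$ eliminating rounds. The payoff is thus at least $f(m-n)-2n^2\beta\ge fm-3n^2\beta$. The upper bound on $\mathrm{val}_\lambda(G_m)$ follows from $G_m(q)\subseteq G_m$. ∎

### A.2 Proof of Proposition 5.5

View an SCC $Z$ of the DPA as a weighted graph with all weights $0$, and write $f_Z=f_Z(1)$.

Consider the pairs $(q,x)$ such that $q\in Z$ and some transition from $q$ with input $x$ stays in $Z$. The moves between these pairs form an end component $\widehat Z$ of the associated system. The traces of its paths of length $m$ are exactly the words of $Z_m$. So $\gamma(\widehat Z)=f_Z$ by Lemma A.1.

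Every end component is contained in $\widehat Z$, where $Z$ is the set of automaton states it uses. Enlarging an end component cannot raise its price. By Theorem 5.1, the tolerance is therefore the minimum of $f_Z$ over the reachable rejecting SCCs. It suffices to consider those that are maximal among rejecting SCCs.

Two intersecting rejecting SCCs have a rejecting union, so the maximal ones are disjoint. To find them, for each odd rank $d$ delete the states of smaller rank, and take the maximal SCCs that contain a state of rank $d$. Then keep the reachable sets that are maximal under inclusion. This takes polynomial time.

For each such $Z$ consider the following mean-payoff game. In state $q$, Min chooses an input $x$ for which some transition stays in $Z$. Max chooses $a\in A_x$. Min then chooses $b$ with $\delta(q,(x,b))\in Z$, and pays $[a\ne b]$.

We use the following facts about mean-payoff games with integer weights [9, 23]. Both players have positional strategies that are optimal from all positions. The value is the limit of the normalized finite-horizon values, and it is the mean of a simple cycle. Values and optimal strategies can be computed in time polynomial in the size of the game and its largest absolute weight.

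The $m$-round value of our game from $q$ is $\mathrm{val}_1(Z_m(q))$, so its value per round is $f_Z$. A simple cycle has at most $n$ rounds, which bounds the denominator. The weights are $0$ and $1$, so the computation is polynomial.

Let the RC follow Max's positional strategy in each maximal rejecting SCC, and recommend $A_x$ wherever no such strategy is defined. A rejected word eventually stays in one of these SCCs $Z$. Each cycle it traverses there has at least $f_Z$ deviations per round. So its lower rate is at least $f_Z\ge\tau$. ∎

### A.3 Proof of Proposition 5.7

Take $\Theta=\{0\}$ and $\lambda=1$ in (2). Finite labels are then integers. The inner minimum equals $s_x+1$ if $r(u(x,a))>s_x$, and equals $s_x$ otherwise. So the labels of $\mathbf T$ are those of (2), and the root has label $\mathrm{val}_1(\mathcal T)$, where $\mathcal T$ is the set of blocks in the trie.

In every round of an old block, the label drops by at most the number of deviations in that round. Indeed, if $X_x\ne\emptyset$ then $r(u)\le s_x+1$, recommended actions lead to a label of at least $s_x+1$, and other actions to a label of at least $s_x$. If $X_x=\emptyset$ then $r(u)\le s_x$. Thus an old block has at least $\mathrm{val}_1(\mathcal T)$ deviations.

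Let $Z$ be the rejecting SCC in the statement. By Appendix A.2, $\tau\le f_Z\le1$. In a phase $m$ that begins after round $t'$, we have $\mathcal T\subseteq Z_m$ up to round $t$. By Lemma A.1, each old block then has at least $\tau m-3n^2$ deviations.

The phase has $mg^m$ blocks, of which at most $g^m$ are new. At most $3mg^m$ of its first $t_m$ rounds lie in new blocks, pauses or an unfinished block. So these $t_m$ rounds contain at least $\tau t_m-6n^2mg^m$ deviations.

Phase $m$ has between $m^2g^m$ and $2m^2g^m$ rounds. Hence the phases that begin by round $t'$ have total length $O(t')$. If round $t$ is in phase $M$, then $t=\Theta(M^2g^M)$ and $M=\Theta(\log t)$. The error terms therefore add up to $O(n^2Mg^M)=O(n^2t/\log t)$.

Within a block, $\mathbf T$ follows one pointer and inspects $g$ labels per round. During a pause it creates and relabels at most $m+1$ nodes in $m$ rounds. The trie is discarded by resetting an allocation pointer. All numbers have $O(\log t)$ bits, so the running time is constant. ∎

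### A.4 Proof of Theorem 6.2

**Item 1.** Let $G$ be strongly connected and obeyable, with $n$ vertices, and write $f=f_G$. For a vector $s$, let $s^+$ be its coordinatewise positive part. We use twice the inequality

$$\|(s+z)^+\|^2\ \le\ \|s^++z\|^2\ =\ \|s^+\|^2+2\,s^+\!\cdot z+\|z\|^2.\tag{3}$$

*Step 1: bounds on $V$.* We show that for all $\lambda\ge0$ and $\rho\in[0,1]$,

$$f(\lambda)\le V(0)\qquad\text{and}\qquad V(\rho)\le v:=\sup_{\lambda'\ge0}\big(f(\lambda')-\lambda'\rho\big).\tag{4}$$

For the first inequality, use in each block of $m$ rounds a table that is optimal for the fine $\lambda$ and the current vertex. By Lemma A.1, paths of rate $0$ then have value at least $f(\lambda)-n(W+\lambda)/m$. Let $m\to\infty$. In particular, $v$ is finite.

For the second, fix an RC. We build a path in stages, where stage $j$ has $j$ rounds. If the path so far is $u$, let

$$s=\big(\theta(u)-v|u|,\ \mathrm{dev}(u)-\rho|u|\big),\qquad(y_1,y_2)=s^+,$$

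and let $z$ be the change of $s$ during the next stage.

If $y_1=0$, obey the RC throughout the stage. Then $s^+\!\cdot z\le0$. Otherwise put $\lambda=y_2/y_1$. By Lemma A.1, some continuation has payoff at most

$$f(\lambda)j+n(W+\lambda)\le(v+\lambda\rho)j+n(W+\lambda).$$

Choosing it gives $s^+\!\cdot z\le n(Wy_1+y_2)=O(j^2)$.

Since also $\|z\|^2=O(j^2)$, (3) gives $\|s^+\|^2=O(j^3)$ after $j$ stages. These stages take $j(j+1)/2$ rounds, and within stage $j$ the vector $s$ changes by $O(j)$. So the path has upper rate at most $\rho$ and value at most $v$. This proves (4).

*Step 2: the RC $\mathbf T_R$.* Phase $k$ consists of $|\Delta|^{(k+2)^3}$ blocks of $m=k^3$ rounds. It uses the fines $\Lambda=\{i/k\mid i\in[1..k^2]\}$. The RC keeps the trie of the set $\mathcal T\subseteq\Delta^m$ of blocks seen in this phase, with the labels (2) for every $\lambda\in\Lambda$. It also keeps a vector $s\in\mathbb R^\Lambda$, which is zero at the start of the phase. Put

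$$a(\lambda)=\max\{1,\ Rm-\mathrm{val}_\lambda(\mathcal T)\},\qquad\mathrm{loss}(u)=R|u|-\theta(u).$$

Before each block the RC chooses a fine $\lambda^*$. If $s^+=0$ it takes $\lambda^*=1$. Otherwise let $\bar a$ and $\bar\lambda$ be the averages of $a(\lambda)$ and of $\lambda$, with weights proportional to $s^+$. Both are positive, and $a(\lambda)/\bar a+\lambda/\bar\lambda$ has average $2$. So the RC can choose $\lambda^*\in\Lambda$ with

$$a(\lambda^*)\le2\bar a\qquad\text{and}\qquad\lambda^*\le2\bar\lambda.\tag{5}$$

During the block it uses a table that is optimal for $\mathcal T$ and $\lambda^*$, and recommends $A_x$ if the block leaves the trie. A new block is inserted into $\mathcal T$ and leaves $s$ unchanged. After an old block $u$, the RC adds to $s$ the vector $z$ given by

$$z_\lambda=\mathrm{loss}(u)-2a(\lambda)-2\lambda\,\mathrm{dev}(u).$$

There is a pause of $k^2$ rounds before every block, and a further pause of $k^5$ rounds after every new block. In pauses the RC recommends $A_x$.

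The short pause suffices, at a constant number of operations per round, to update $s$ and choose $\lambda^*$, or to initialize the phase. The long one suffices to relabel $m+1$ nodes for $k^2$ fines. For rational $R$, all numbers have $O(k^3)=O(\log t)$ bits after clearing denominators. So the running time is constant.

*Step 3: the loss.* Fix a real $\lambda\ge0$. The constants below may depend on $G$, $\Theta$, $R$ and $\lambda$.

An old block satisfies $\mathrm{loss}(u)\le a(\lambda^*)+\lambda^*\mathrm{dev}(u)$. By (5), this gives $s^+\!\cdot z\le0$. Each of the $k^2$ coordinates of $z$ is $O(k^4)$. By (3), after $N$ old blocks of phase $k$, every coordinate of $s$ is at most $O(k^5\sqrt N)=O(N+k^{10})$.

For $k\ge\lambda$, choose $\lambda'\in\Lambda$ with $\lambda\le\lambda'\le\lambda+1/k$. Since $\mathcal T\subseteq G_m$, Lemma A.1 gives

$$\mathrm{val}_{\lambda'}(\mathcal T)\ge\mathrm{val}_\lambda(G_m)\ge f(\lambda)m-O(1).$$

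By (4) we have $R\ge f(\lambda)$. Hence $a(\lambda')\le(R-f(\lambda))m+O(1)$ at all times in the phase.

Let the first $t_k>0$ rounds of phase $k$ contain $d_k$ deviations and $N\le t_k/k^3$ completed old blocks. By the bound on $s_{\lambda'}$, these blocks have total loss at most

$$2(R-f(\lambda))\,t_k+2\lambda d_k+O(t_k/k+k^{10}).$$

The remaining rounds number $O(t_k/k+k^5|\Delta|^{k^3})$, and each has bounded loss. Since $t_{k-1}\ge|\Delta|^{(k+1)^3}$ for $k\ge2$, all error terms together are at most $\varepsilon_k(t_k+t_{k-1})$, where $\varepsilon_k\to0$. By (1),

$$\mathrm{loss}(w[..t])\le2(R-f(\lambda))\,t+2\lambda\,\mathrm{dev}(w[..t])+o(t).$$

Hence $R-\mathsf{LimAvg}(w)\le2(R-f(\lambda)+\lambda\rho)$ for every $\lambda\ge0$. Taking the infimum over $\lambda$ and using (4) proves item 1.

**Item 2.** Use a single input and two actions, *up* and *down*, both of which may be recommended. Let $h\ge1$ and $M=h(h+1)$. The vertices are $0,\dots,h$, and $0$ is initial.

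- From $i<h$, *up* leads to $i+1$ and *down* leads to $0$. Both have weight $0$.
- From $h$, *up* is a loop of weight $1$, and *down* leads to $0$ with weight $-M$.

If *up* is always recommended, each deviation loses at most $M+h+1=(1+1/h)M$ compared with weight $1$ per round. If *down* is always recommended, each use of the weight $-M$ requires $h$ deviations. So $V(0)=1$ and

$$1-V(\rho)\le\min\{(1+1/h)M\rho,\ \ 1+M\rho/h\}.\tag{6}$$

Fix any RC. Let the controller obey it at the vertices below $h$, and always play *down* at $h$. Let $y/M$ be the upper frequency of visits to $h$. The resulting path has $1-\mathsf{LimAvg}=1+y$, and its upper rate $\rho$ satisfies $M\rho\le y$.

Use the first term of (6) if $y\le1$, and the second if $y\ge1$. In both cases

$$1-V(\rho)\le\frac{h+1}{2h}\,(1+y).$$

So the factor is at least $2h/(h+1)$, which tends to $2$.

**Item 3.** In the same graph, let *up* lead from $h$ to a new sink, whose loops have weight $1$. A path that avoids the sink contains *down* in every $h+1$ consecutive rounds. Always recommending *up* therefore shows that $V(\rho)=1$ for $\rho<1/(h+1)$. The second bound in (6) still holds.

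The controller of item 2 produces a path with loss $1+y\ge1$ and $\rho\le y/M\le1/(h+1)$. If $\rho<1/(h+1)$, then $1-V(\rho)=0$ and no factor suffices. Otherwise $y=h$, so the loss is $h+1$ while $1-V(\rho)\le2$. Thus the factor is at least $(h+1)/2$, which is unbounded. ∎
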